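# Solving Non-Monotone Prediction Games in a Single MapReduce Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction game of Großhans and Scheffer, a learner chooses a linear model and an adversary chooses a linear transformation of the data. Known solvers need losses of equal curvature and strong regularization, and their parallel versions do not return equilibria. We show that for all nonnegative convex Lipschitz losses and all regularization parameters, finding an equilibrium reduces to ordinary regularized learning with two scalar weights. This yields an approximation scheme whose running time is linear in the size of the data. For logistic losses, $O(\log^2(1/\varepsilon))$ learning problems, fixed in advance, determine an $\varepsilon$-equilibrium. One MapReduce round then attains the rate of averaged *iid* learning up to logarithms, whereas averaging local actions provably fails. Finally, the problem becomes PPAD-hard if a second learner is added, or if exponential accuracy is required for hinge losses.

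## 1 Introduction

A spam filter faces senders who adapt their messages to it. Prediction games [5] model this situation with two players: one picks the predictive model, and the other perturbs the data. Each player has a separate loss, so a Nash equilibrium is in general neither a minimizer nor a saddle point of a single objective.

To our knowledge, existing convergence guarantees for non-zero-sum prediction games with general convex losses rest on monotonicity of the game [5,8,9,16]. Monotonicity is typically obtained from strong regularization, which excludes powerful adversaries. In the related setting of performative prediction, finding a stable point is PPAD-hard just outside the contractive regime [2].

Großhans and Scheffer [8] introduced the transformation $x\mapsto x+Ax$ so that equilibria could be found the way *iid* models are trained at scale. Nodes process separate batches, and one final step averages their results [12,19,20]. They proved uniqueness of the equilibrium for losses of equal curvature under strong regularization. In their experiments, however, averaged equilibria were no longer equilibria and lost their advantage over logistic regression. This leaves open whether the game is inherently harder than *iid* learning, either to solve or to parallelize.

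We answer both questions without assuming monotonicity, uniqueness, or any relation between the two losses. An equilibrium can always be read off a two-parameter family of convex learning problems (Theorem 1). This gives a polynomial-time approximation scheme, whose dependence on the accuracy is polylogarithmic for logistic losses (Theorem 2). Averaging local actions can fail at every batch size, however the actions are computed (Theorem 3). Averaging the two-parameter families and selecting a point afterwards succeeds (Theorem 4). Two hardness results delimit the tractable case (Theorems 5 and 6).

Characterizing an equilibrium by weighted optimization, with a fixed point in the weights, goes back to Negishi [14]. Parametric optimization also underlies algorithms for bimatrix games of low rank [1,11], where approximation is easy and exact solution can be hard [13]. Those results do not apply here, because the interaction has unbounded rank even for linear losses. Other tractable cases without convexity or monotonicity include Stackelberg prediction games with squared losses [4] and affine variational inequalities on a Euclidean ball [3]. Both have a quadratic or affine structure that our losses lack. Tong et al. [17] treat several learners through a convex surrogate of a regression game.

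Section 2 defines the game, and Section 3 analyzes its equilibria. Section 4 derives the sequential and parallel methods. Section 5 proves the hardness results, and Section 6 concludes.

## 2 Problem Setting and Assumptions

We are given instances $x_1,\dots,x_n\in\mathbb R^m$ with labels $y_1,\dots,y_n$. The *learner* $f$ chooses $w\in\mathbb R^m$, and the *data generator* $g$ chooses $A\in\mathbb R^{m\times m}$. An instance $x$ receives the score $w^{\mathsf T}(x+Ax)=u^{\mathsf T}x$, where $u=(I+A)^{\mathsf T}w$. For $\nu\in\{f,g\}$, let $L_\nu(u)=\frac1n\sum_i\ell_\nu(u^{\mathsf T}x_i,y_i)$. The costs are
$$\theta_f(w,A)=L_f(u)+\tfrac{\rho_f}{2}\|w\|^2,\qquad \theta_g(w,A)=L_g(u)+\tfrac{\rho_g}{2}\|A\|_F^2 .$$
These are the costs of [8], with $\rho_f$ rescaled by two. We leave the actions unconstrained. An equilibrium of this game remains one for all action sets that contain it.

We measure accuracy by the Nikaido–Isoda value
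$$V(w,A)=\Big[\theta_f(w,A)-\min_{w'}\theta_f(w',A)\Big]+\Big[\theta_g(w,A)-\min_{A'}\theta_g(w,A')\Big].$$
A pair with $V\le\varepsilon$ is an *$\varepsilon$-equilibrium*.

**Assumption 1.** *For some $K\ge2$, we have $\|x_i\|\le K$ and $1/K\le\rho_f,\rho_g\le K$. Each $\ell_\nu(\cdot,y)$ is convex, nonnegative and $K$-Lipschitz, with $\ell_\nu(0,y)\le K$.*

Any positive regularization parameters are admissible for a suitable $K$. We call the losses *smooth* if their derivatives are $K^2$-Lipschitz. Some results use a stronger property.

**Assumption 2.** *Each derivative $\ell_\nu'(\cdot,y)$ extends holomorphically to the strip $|\operatorname{Im}z|<1/K$, where its modulus is at most $K$.*

By Cauchy's estimate, such losses are smooth and have third derivatives bounded by $2K^3$. Logistic losses satisfy both assumptions. Write $\lambda(z)=\ln(1+e^z)$ and $\sigma=\lambda'$. In our running example, the *spam losses*, the generator cares only about spam ($y=+1$):
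$$\ell_f(z,y)=\lambda(-yz),\qquad \ell_g(z,+1)=\lambda(z),\qquad \ell_g(z,-1)=0 .$$

The symbol $C$ denotes a quantity between $1$ and a fixed power of $K$, which may change from line to line. It never depends on $m$ or $n$.

## 3 Analysis of Equilibrium Points

For weights $\alpha,\beta\ge0$, consider the ordinary learning problem
$$u_{\alpha\beta}=\arg\min_u\ \tfrac12\|u\|^2+\alpha L_f(u)+\beta L_g(u).\tag{1}$$
For differentiable losses, put $p_{\alpha\beta}=\nabla L_f(u_{\alpha\beta})$ and $q_{\alpha\beta}=\nabla L_g(u_{\alpha\beta})$. Both vectors have norm at most $K^2$, and
$$u_{\alpha\beta}+\alpha p_{\alpha\beta}+\beta q_{\alpha\beta}=0.\tag{2}$$
Strong convexity gives $\|u_{\alpha\beta}-u_{\alpha'\beta'}\|\le K^2(|\alpha-\alpha'|+|\beta-\beta'|)$. Hence $p_{\alpha\beta}$ and $q_{\alpha\beta}$ are continuous in the weights, and $C$-Lipschitz for smooth losses. We only need weights in the rectangle
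$$\mathcal R=[0,\bar\alpha]\times[0,\bar\beta],\qquad \bar\alpha=\frac{1+K/\rho_g}{\rho_f},\qquad \bar\beta=\frac{K}{\rho_f\rho_g}.$$

### 3.1 Existence of Equilibrium Points in a Two-Parameter Family

Any weights $\alpha,\beta$ and vectors $p,q$ define a *candidate*
$$w=-\alpha p,\qquad A=-wq^{\mathsf T}/\rho_g,\tag{3}$$
and a *residual* $\phi=(\phi_1,\phi_2)$, where
$$\phi_1=1-\alpha\rho_f+\alpha\langle p,q\rangle/\rho_g,\qquad \phi_2=\alpha^2\|p\|^2/\rho_g-\beta .$$

**Lemma 1.** *For differentiable losses, the candidate and the vector $u'=(I+A)^{\mathsf T}w$ satisfy*
$$\begin{aligned}u'&=-\alpha p-(\beta+\phi_2)q,\\ \nabla_w\theta_f&=\phi_1p+(I+A)(\nabla L_f(u')-p),\\ \nabla_A\theta_g&=w\,(\nabla L_g(u')-q)^{\mathsf T}.\end{aligned}$$

*Proof.* The first identity follows from $A^{\mathsf T}w=-\|w\|^2q/\rho_g$. The two gradients are $\rho_fw+(I+A)\nabla L_f(u')$ and $\rho_gA+w\nabla L_g(u')^{\mathsf T}$. Equation 3 gives $\rho_fw+(I+A)p=\phi_1p$ and $\rho_gA=-wq^{\mathsf T}$. ∎

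**Theorem 1.** *Under Assumption 1 with differentiable losses, there is a point $(\alpha,\beta)\in\mathcal R$ at which the residual of $(p_{\alpha\beta},q_{\alpha\beta})$ vanishes. The corresponding candidate is an equilibrium point.*

Thus only two of the $m+m^2$ unknowns require a fixed-point search. Convex minimization supplies the others.

*Proof.* We omit the subscripts $\alpha\beta$. Convexity and nonnegativity give
$$-\langle p,u\rangle\le L_f(0)-L_f(u)\le K,$$
and likewise $-\langle q,u\rangle\le K$. By Equation 2,
$$\alpha\langle p,q\rangle=-\langle q,u\rangle-\beta\|q\|^2\le K.$$
Therefore $\phi_1=1$ on the side $\alpha=0$ of $\mathcal R$, and $\phi_1\le0$ on the side $\alpha=\bar\alpha$.

Let $h=-\langle p,u\rangle-\rho_f\rho_g\beta$. On the side $\beta=0$ we have $h=\alpha\|p\|^2\ge0$. On the side $\beta=\bar\beta$ we have $h\le0$. Both functions are continuous, so by the Poincaré–Miranda theorem they have a common zero.

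Substituting Equation 2 into $h$ gives
$$\alpha h=\alpha^2\|p\|^2+\alpha\beta\langle p,q\rangle-\alpha\beta\rho_f\rho_g=\rho_g(\phi_2+\beta\phi_1).$$
Hence $\phi_2$ also vanishes at this zero. Lemma 1 and Equation 2 now give $u'=u$ and $\nabla_w\theta_f=\nabla_A\theta_g=0$. Each cost is convex in the player's own action, so both actions are best responses. ∎

The theorem also covers any number of generators whose matrices are added. If generator $j$ has risk $L_j$ and parameter $\rho_j$, apply it with $L_g=\sum_jL_j/\rho_j$ and $\rho_g=1$. The matrices $A_j=-w\nabla L_j(u)^{\mathsf T}/\rho_j$ sum to $A$ and satisfy each generator's optimality condition.

### 3.2 Approximation of the Family

Equilibria may be degenerate and may depend discontinuously on the data. The next lemma shows that this does not affect the accuracy we can reach.

**Lemma 2.** *Let Assumption 1 hold with smooth losses. Let $\tilde p,\tilde q:\mathcal R\to\mathbb R^m$ be uniformly within $\delta\le1$ of $p_{\alpha\beta},q_{\alpha\beta}$, and let $\tilde\phi$ be their residual. If $(\alpha,\beta)$ minimizes $\|\tilde\phi\|$ on $\mathcal R$ up to an additive error $\delta$, then its candidate has $V\le C\delta^2$.*

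*Proof.* At the point given by Theorem 1, we have $\|\tilde\phi\|\le C\delta$. The same bound therefore holds at the chosen point. Lemma 1 and Equation 2 give $\|u'-u_{\alpha\beta}\|\le C\delta$. Hence $\nabla L_f(u')$ and $\nabla L_g(u')$ are within $C\delta$ of $\tilde p$ and $\tilde q$. By Lemma 1, both players' gradients have norm at most $C\delta$. Strong convexity in the own action gives
$$V\le\frac{\|\nabla_w\theta_f\|^2}{2\rho_f}+\frac{\|\nabla_A\theta_g\|_F^2}{2\rho_g}\le C\delta^2.\qquad∎$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $D\ge1$ be an integer. There is a set $\mathcal G_D\subset\mathcal R$ of at most $CD^2$ points, depending only on $K,\rho_f,\rho_g$ and $D$, with the following property. If $p_{\alpha\beta},q_{\alpha\beta}$ are known on $\mathcal G_D$ up to error $\delta$, then piecewise polynomial interpolation recovers them on $\mathcal R$ up to error*
$$C(1+\ln D)^2(2^{-D}+\delta).$$

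*Proof.* Fix $(\alpha_0,\beta_0)\in\mathcal R$ with minimizer $u_0$. Both maps $\nabla L_\nu$ are holomorphic and bounded by $K^2$ on the complex ball $\|u-u_0\|<K^{-2}$. Their first two derivatives are therefore bounded by $C$ on the ball of half that radius.

The Hessian $M$ of the objective in Equation 1 at $u_0$ is real and symmetric, with $M\succeq I$. For complex weights with $\Delta=\max(|\alpha-\alpha_0|,|\beta-\beta_0|)\le1$, define
$$T(u)=u-M^{-1}\big(u+\alpha\nabla L_f(u)+\beta\nabla L_g(u)\big).$$
On the smaller ball,
$$\|T'(u)\|\le C_1(\|u-u_0\|+\Delta),\qquad \|T(u_0)-u_0\|\le C_1\Delta,$$
where $C_1\ge K^2$ is a fixed power of $K$. If $\Delta\le r:=1/(8C_1^2)$, then $T$ maps the ball of radius $1/(4C_1)$ about $u_0$ into itself and is a $\frac12$-contraction there.

The fixed point of $T$ is a uniform limit of iterates that are holomorphic in the weights. For real nonnegative weights it is real, and hence equals $u_{\alpha\beta}$. Thus $p_{\alpha\beta}$ and $q_{\alpha\beta}$ extend holomorphically to the polydisc of radius $r$, with norm at most $K^2$.

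Divide $\mathcal R$ into at most $C$ rectangular cells with sides at most $r$. On each cell, take the Taylor polynomial at the center, of degree less than $D$ in each variable. By Cauchy's estimate, its error is at most
$$K^2\sum_{\max(i,j)\ge D}2^{-i-j}\le8K^22^{-D}.$$
Let $\mathcal G_D$ consist of the $D\times D$ Chebyshev points of every cell. Interpolation at $D$ Chebyshev points has operator norm at most $1+\frac2\pi\ln D$ in the supremum norm [18]. The tensor product operator has norm at most $(1+\ln D)^2$ and reproduces the Taylor polynomial. The error bound follows. ∎

## 4 Finding an Equilibrium Point Efficiently

### 4.1 Sequential Method

Let $Z$ be $m+n$ plus the number of nonzero entries of the instances. We count arithmetic operations and evaluations of the losses and their derivatives. The rank-one matrix $A$ is returned as a pair of vectors.

**Theorem 2.** *Let $0<\varepsilon\le1/2$.*

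1. *Under Assumption 1, an $\varepsilon$-equilibrium can be found in $Z\cdot\operatorname{poly}(K/\varepsilon)$ operations.*
2. *Under Assumptions 1 and 2, $Z\cdot\operatorname{poly}(K,\log(1/\varepsilon))$ operations suffice. The data are used only to compute $p_{\alpha\beta}$ and $q_{\alpha\beta}$ for $C\log^2(1/\varepsilon)$ pairs of weights that are fixed in advance.*

*Proof.* For smooth losses, the objective in Equation 1 has condition number at most $C$. Gradient descent therefore computes $p_{\alpha\beta}$ and $q_{\alpha\beta}$ to accuracy $\delta$ in $CZ\log(2/\delta)$ operations.

For the first claim, replace each loss by its average over $[z-\tau,z+\tau]$, with $\tau=\varepsilon/(8K)$. This changes $V$ by at most $4K\tau=\varepsilon/2$. The new derivative is a difference quotient of the old loss. The new losses are smooth and satisfy Assumption 1 with $3K/\varepsilon$ in place of $K$, and in this paragraph $C$ refers to that value. Put $\delta=\sqrt\varepsilon/C$. Compute both vectors to accuracy $\delta/2$ on a grid of spacing $\delta/C$, and return the candidate with the smallest residual. Lemma 2, applied to the piecewise constant approximations, gives $V\le\varepsilon/2$ in the smoothed game.

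For the second claim, take $D=O(\log(K/\varepsilon))$. Compute both vectors on $\mathcal G_D$ to accuracy $2^{-D}$, and interpolate. By Lemmas 2 and 3, it remains to minimize $\|\tilde\phi\|$ to accuracy $2^{-D}$.

On each cell, $\|\tilde\phi\|^2$ is a bivariate polynomial of degree $O(D)$. Its coefficients take $m\operatorname{poly}(D)$ operations to compute and can be rounded to $\operatorname{poly}(D)$ bits. In a fixed number of variables, solvability of polynomial inequalities on a box can be decided, and a solution approximated, in time polynomial in the degree and in the bit lengths of the input and the accuracy [15]. Bisection on the minimum value completes the computation. ∎

### 4.2 Failure of Parameter Averaging

Suppose that $k$ nodes hold $b$ examples each. A *continuous averaging method* maps each batch to a vector by a common rule, averages these vectors, and applies a continuous map to obtain $(w,A)$. The rule and the map may depend on $b$, but not on $k$. Averaging local equilibria, as in [8], is such a method. So is averaging after any local bias correction.

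**Theorem 3.** *For the spam losses with $m=1$, there are $\rho_f,\rho_g,\varepsilon_0>0$ with the following property. For every batch size and every continuous averaging method, there is a distribution on two fixed examples under which the output satisfies $\lim_{k\to\infty}V\ge\varepsilon_0$ almost surely. Here $V$ refers to the entire sample.*

The proof shows that approximate equilibria cannot be selected continuously. The example lies outside the uniqueness regime of [8].

*Proof.* Let $\rho_g=1$ and $\rho_f=\rho=10^{-12}$. All labels are $+1$. An instance equals $1$ with probability $\pi$ and $0$ otherwise. In the game with these frequencies, an equilibrium satisfies
$$\rho w=\pi(1+A)\sigma(-u),\qquad A=-\pi w\sigma(u),\qquad u=(1+A)w.$$
Eliminating $w$ and $A$ gives
$$\Psi(\pi,u):=\frac\rho\pi\,u(1+e^u)\Big(1+\frac{\pi^2\sigma'(u)}{\rho}\Big)^2=1 .$$
Put $\pi_1=10^{-6}$ and $\pi_2=2\cdot10^{-4}$, so that $\pi_1^2=\rho$ and $\pi_2^3=8\rho$. Note that $5(1+e^5)<748$. The equation has no solution in any of the following four sets.

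1. For $\pi=\pi_1$ and $u\le5$, we have $\Psi\le748\cdot10^{-6}(5/4)^2<1$.
2. For $\pi_1\le\pi\le\pi_2$ and $u=5$, we have $\Psi\le1496\,(10^{-6}+8\sigma'(5)^2)<0.54$.
3. For $\pi_2\le\pi\le1$ and $u=1$, we have $\Psi\ge8(1+e)\sigma'(1)^2>1.14$.
4. For $\pi=1$ and $u\ge1$, the inequality $(1+t)^2\ge4t$ gives $\Psi\ge4u\sigma(u)>1$.

Let $\Gamma$ be their union. The value $V$ is continuous in $(\pi,w,A)$. The set $\{V\le1\}$ is compact, as comparison with the actions $w'=0$ and $A'=0$ shows. Hence there is an $\varepsilon_0>0$ such that $V\ge\varepsilon_0$ whenever $(\pi,u)\in\Gamma$.

The graph of every continuous function $u:[\pi_1,1]\to\mathbb R$ meets $\Gamma$. Otherwise the first two sets would force $u(\pi_2)>5$, while the last two would force $u(\pi_2)<1$.

The expected message of a node is a polynomial in $\pi$. By the law of large numbers, the output converges to a continuous function of $\pi$, and the sample frequency converges to $\pi$. For some $\pi$, the limit satisfies $(\pi,u)\in\Gamma$. ∎

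### 4.3 Parallelized Method

We therefore make the discontinuous choice after averaging. Partition the sample uniformly at random into $k$ batches of size $b=n/k$, and let $D=\lceil\log_2(2b)\rceil$.

- **Map.** For every $(\alpha,\beta)\in\mathcal G_D$, node $j$ solves Equation 1 on its batch. It emits the gradients $p_j,q_j$ of its two local risks at its local minimizer $u_j$.
- **Reduce.** Average these vectors over the nodes, and interpolate the averages. Minimize the norm of the residual to accuracy $2^{-D}$, and return the candidate.

Each node sends $C\log^2(2b)$ vectors of length $m$. No node solves a game or forms an $m\times m$ matrix.

**Theorem 4.** *Under Assumptions 1 and 2, for every sample, every $k$ and every $\varepsilon\in(0,1]$, the output satisfies*
$$\Pr[V>\varepsilon]\le\frac{C\log^3(2b)}{\varepsilon\,b^2}.$$
*Suppose that the sample is drawn iid from a distribution with $\|x\|\le K$. Then the same bound holds for the game defined by the expected losses, with $1/b^2$ replaced by $1/n+1/b^2$.*

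Up to logarithms, this is the rate $1/n+1/b^2$ of parameter averaging in strongly convex *iid* learning [19]. With up to $\sqrt n$ nodes, the error from parallelization is at most of the order $1/n$ of the sampling term. The second-order expansion below follows [19].

*Proof.* Fix a point of $\mathcal G_D$, and let $u,p,q$ belong to the entire sample. Let $L_{\nu j}$ be the risks of batch $j$. Put $H_\nu=\nabla^2L_\nu(u)$, $H_{\nu j}=\nabla^2L_{\nu j}(u)$ and $\Delta_j=u_j-u$. Strong convexity and Equation 2 give
$$\|\Delta_j\|\le\alpha\|\nabla L_{fj}(u)-p\|+\beta\|\nabla L_{gj}(u)-q\| .$$

An average of $b$ independent centered Euclidean vectors of norm at most $C$ has fourth moment at most $3C^4/b^2$. Sampling without replacement does not increase the expectation of a convex function of the sum [7,10]. The gradient and the Hessian of a single example have Euclidean and Frobenius norm at most $C$. Therefore
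$$\mathbb E\|\Delta_j\|^4\le C/b^2,\qquad \mathbb E\|H_{\nu j}-H_\nu\|_F^4\le C/b^2 .$$

Taylor's theorem gives
$$p_j=\nabla L_{fj}(u)+H_f\Delta_j+r_{fj},\qquad \|r_{fj}\|\le\|H_{fj}-H_f\|_F\|\Delta_j\|+C\|\Delta_j\|^2,$$
and the analogous expansion for $q_j$. By the Cauchy–Schwarz inequality, $\mathbb E\|r_{\nu j}\|^2\le C/b^2$. By Jensen's inequality, the same bound holds for the averages over $j$, which we mark with a bar.

Since the batches partition the sample,
$$\bar p-p=H_f\bar\Delta+\bar r_f,\qquad \bar q-q=H_g\bar\Delta+\bar r_g .$$
Every node satisfies $u_j+\alpha p_j+\beta q_j=0$. Averaging these equations and subtracting Equation 2 yields
$$(I+\alpha H_f+\beta H_g)\bar\Delta=-\alpha\bar r_f-\beta\bar r_g .$$
The matrix on the left is at least $I$. Hence $\mathbb E\|\bar p-p\|^2+\mathbb E\|\bar q-q\|^2\le C/b^2$.

Summing over $\mathcal G_D$ bounds the second moment of the largest error on the grid by $CD^2/b^2$. Let $\delta'$ be the resulting uniform error bound from Lemma 3. Since $(1+\ln D)^4=O(D)$, we have $\mathbb E\delta'^2\le CD^3/b^2$. By Lemma 2, $V>\varepsilon$ requires $C\delta'^2>\varepsilon$. Markov's inequality proves the first claim.

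Section 3 applies unchanged when the risks are expectations. The strong convexity estimate above also shows that the vectors $p,q$ of an iid sample have mean squared distance at most $C/n$ from those of the distribution. Adding this error on the grid proves the second claim. ∎

## 5 Hardness Results

In both reductions we multiply all costs by the sample size, so that the risks are sums over examples.

### 5.1 Two Learners

Suppose that one generator faces two learners $s\in\{1,2\}$, each with a sample of size $n$. With $u_s=(I+A)^{\mathsf T}w_s$, the costs are
$$\theta_s=L_f^s(u_s)+\tfrac{\rho_f}2\|w_s\|^2,\qquad \theta_g=L_g^1(u_1)+L_g^2(u_2)+\tfrac{\rho_g}2\|A\|_F^2 .$$
The value $V$ sums the possible savings of the three players.

**Theorem 5.** *There is a constant $c$ such that finding an $n^{-c}$-equilibrium with two learners is PPAD-hard, even for the spam losses and $K\le n$.*

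With one learner, Theorem 2 solves the same problem in polynomial time, even to exponential accuracy.

*Proof.* We reduce from Pure-Circuit, which is PPAD-complete [6]. An instance has $N$ nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is a bit. If the input is a bit, both outputs equal it.

*Construction.* Let $S_1$ be the set of nodes, and let $S_2$ contain a copy of each node. Give every $j\in S_s$ an affine form $a_{j0}+\sum_ia_{ji}\xi_i$ in variables indexed by the other set.

- The copy of node $i$ has the form $100(\xi_i-\frac12)$.
- The output of a NOR gate has the form $100(\frac12-\xi_i-\xi_{i'})$, where $i,i'$ are the copies of its inputs.
- The outputs of a PURIFY gate have the forms $100(\xi_i-\frac14)$ and $100(\xi_i-\frac34)$, where $i$ is the copy of its input.

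The features are indexed by $\{0\}\cup S_1\cup S_2$, with unit vectors $e_i$. Put $H=N^2$, $\rho_f=H$ and $\rho_g=H^3$. Sample $s$ contains $4H^3$ non-spam instances $-e_0/H$. For each $j\in S_s$, it also contains the two non-spam instances $\pm H^3e_j$ and the spam instance
$$x_j=(a_{j0}/H)e_0+\sum_{i\ne0}a_{ji}e_i-He_j .$$
Thus $n=4H^3+3N$, and Assumption 1 holds with $K=n$ once the costs are divided by $n$. Asymptotic notation below refers to $N\to\infty$.

*First-order conditions.* Consider an $n^{-c}$-equilibrium. Comparison with the zero actions gives $\|w_s\|=O(H)$ and $\|A\|_F=N^{O(1)}$. Each cost then has an $N^{O(1)}$-Lipschitz gradient in the player's own action. Let $p_s=\nabla L_f^s(u_s)$ and $q_s=\nabla L_g^s(u_s)$. For large $c$, the equations
$$Hw_s+(I+A)p_s=0,\qquad H^3A+w_1q_1^{\mathsf T}+w_2q_2^{\mathsf T}=0$$
hold up to errors of norm $N^{-20}$, which are absorbed in the estimates below.

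For $j\in S_s$, let $\xi_j=\sigma(\langle u_s,x_j\rangle)$. Then $q_{s,j}=-H\xi_j$, and the coordinates of $q_s$ outside $S_s$ are $O(N)$. It follows that $\|q_s\|=O(NH)$, then that $\|A\|_F=O(N/H)$, and then that $\|p_s\|=O(H^2)$. Eliminating $A$ gives
$$u_s=w_s-\sum_tB_{st}q_t,\qquad w_s=-p_s/H+\sum_t\gamma_{st}w_t,\tag{4}$$
where
$$B_{st}=\langle w_s,w_t\rangle/H^3=O(1/H),\qquad \gamma_{st}=\langle q_t,p_s\rangle/H^4=O(N/H).$$
In particular, every coordinate of $u_s-w_s$ is $O(1)$.

*Coordinates.* Let $j\in S_s$ and $t\ne s$. We have $p_{s,j}=H^3\tanh(H^3u_{s,j}/2)+O(H)$. Since $p_{s,j}=O(H^2)$, this forces $u_{s,j}=O(H^{-4})$, and so $w_{s,j}=O(1)$. Since $p_{t,j}=O(N)$, Equation 4 gives $w_{t,j}=o(1)$.

In coordinate $0$, Equation 4 reads
$$w_{s,0}/H=4\sigma(-w_{s,0}/H)+o(1).$$
Hence $w_{s,0}=(\tau+o(1))H$, where $\tau\in(1,1.05)$ is the unique solution of $\tau=4\sigma(-\tau)$. All other coordinates of $w_s$ are $O(1)$, so all four numbers $B_{st}$ equal $(\tau^2+o(1))/H$.

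For $j\in S_s$ and $t\ne s$, Equation 4 now gives $u_{t,j}=\tau^2\xi_j+o(1)$. Substituting into the scores of the spam instances, we obtain for every $j$
$$\xi_j=\sigma\Big(\tau\Big(a_{j0}+\sum_{i\ne0}a_{ji}\,\tau\xi_i\Big)+o(1)\Big).$$

*Decoding.* Read $\xi_j\le0.01$ as $0$, read $\xi_j\ge0.99$ as $1$, and read any other value as $\bot$. Whenever the inputs of a copy or a gate prescribe a bit, the argument of $\sigma$ has the correct sign and magnitude above $20$. The two arguments of a PURIFY gate differ by at least $50-o(1)$, so one of them always has magnitude above $20$. The values on $S_1$ therefore solve the instance. ∎

### 5.2 High Accuracy with Hinge Losses

We return to a single learner. By *hinge losses* we mean that the label of an example names a player and an offset $c$. That player has the loss $(z+c)_+$, and the other player has loss zero.

**Theorem 6.** *For hinge losses and $\varepsilon$ given in binary, finding an $\varepsilon$-equilibrium is PPAD-hard, even when $K=O(n)$.*

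Thus Assumption 2 cannot be dropped from the second part of Theorem 2, unless PPAD can be solved in polynomial time. Simulating a circuit by a parametric convex program is an idea of Mehta [13].

*Proof.* Let $F:[0,1]^2\to[0,1]^2$ be computed by a circuit with addition, maximum, rational constants and multiplication by constants. Finding a fixed point of $F$ is PPAD-hard [13]. Extend $F$ to $\mathbb R^2$ by clipping its inputs.

It suffices to find $\xi$ with $\|F(\xi)-\xi\|_\infty$ exponentially small. Indeed, minimizing this quantity on the linear piece that contains $\xi$ is a linear program of polynomial size. Its value is zero if it is below a suitable exponentially small threshold.

*Construction.* Put $\xi_1=2-5\alpha$ and $\xi_2=150(\beta-\alpha)-1$. Write the map $(\alpha,\beta)\mapsto F(\xi)-\xi$ as a network with inputs $t_{-1}=\alpha$ and $t_0=\beta$, gates $t_j=(a_j(t))_+$ for $1\le j\le J$, and affine outputs $d_1(t),d_2(t)$. Each $a_j$ is affine in earlier variables. Rescale the gates so that $a_j\le1/20$ for all inputs in $[0,2]^2$.

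Let $S$ be the bit size of the network, and let $\eta=2^{-S^\kappa}$ for a large constant $\kappa$. In this proof, $o(1)$ denotes a quantity bounded by $2^{\operatorname{poly}(S)}\eta$, where the polynomial does not depend on $\kappa$.

The vector $u$ has coordinates $u_{-1},u_0,\dots,u_J,z_1,z_2$. From now on, $t_{-1}=u_{-1}$ and $t_j=u_j/\eta^j$ for $j\ge0$. Let $(h_1,h_2)=(3,1)$, $(c_1,c_2)=(0,1/50)$ and $\rho_f=\rho_g=1$. Define
$$\begin{aligned}L_f&=(3-t_{-1})_++\sum_{j=1}^J\eta^{2j}\big(a_j(t)-t_j\big)_++\sum_{i=1}^2h_i\big(c_i+\eta^{2J+2}d_i(t)-z_i\big)_+,\\ L_g&=(3-t_0)_++5\sum_{i=1}^2(z_i-c_i)_+ .\end{aligned}$$
Each summand is the hinge loss of an instance whose norm and offset are $O(1)$. Set $\delta=\eta^{2J+4}$ and $\varepsilon=\delta^4$.

*First-order conditions.* At an $\varepsilon$-equilibrium, $w$ and $A$ have norm $O(1)$ and lie within $\sqrt{2\varepsilon}$ of exact best responses. The optimality conditions of these responses supply subgradients $p$ of $L_f$ and $q$ of $L_g$, at points within $O(\delta^2)$ of $u$. They satisfy
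$$w+(I+A)p=O(\delta^2),\qquad A+wq^{\mathsf T}=O(\delta^2).$$
Each summand enters its subgradient with a multiplier in $[0,1]$. The multiplier is $1$ if the argument at $u$, including its prefactor, exceeds $\delta$. It is $0$ if the argument is below $-\delta$.

Write the $z_i$-coordinate of $p$ as $-\omega_i$, where $\omega_i\in[0,h_i]$. The vector $q$ is supported on $u_0,z_1,z_2$, its $z$-coordinates lie in $[0,5]$, and the $u_0$-coordinate of $p$ is $o(1)$. Hence $\alpha:=1/(1-\langle p,q\rangle)$ lies in $[1/22,\,1+o(1)]$. With $\beta:=\|w\|^2$, we obtain
$$w=-\alpha p,\qquad u=-\alpha p-\beta q,\qquad \beta=-\langle p,u\rangle,\tag{5}$$
each up to $O(\delta^2)$.

In particular $t_{-1}\le1+o(1)$. The first summand of $L_f$ therefore has multiplier $1$, and $t_{-1}=\alpha+o(1)$. The gate coordinates of $p$ are $o(1)$. With $\Sigma=1+\omega_1^2+\omega_2^2\le11$, Equation 5 gives
$$\beta=\alpha^2\Sigma+o(1)=\alpha+\omega_1z_1+\omega_2z_2+o(1).\tag{6}$$

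*Outputs.* By Equation 5, $z_i=\alpha\omega_i-5\beta\mu_i+O(\delta^2)$, where $\mu_i$ is the generator's multiplier. If $z_i<c_i-\delta$, then $\mu_i=0$. Hence $z_i\ge\min(c_i,\alpha\omega_i)-\delta$, and Equation 6 gives $\beta\ge\alpha-o(1)$. If $z_i>c_i+\delta$, then $\mu_i=1$ and $z_i<0$, which is impossible. Since also $z_i\le\alpha\omega_i+\delta$,
$$|z_i-\min(c_i,\alpha\omega_i)|\le\delta .\tag{7}$$
Equation 6 now yields, up to $o(1)$,
$$\beta-\alpha=\omega_2\min(c_2,\alpha\omega_2),\qquad 1/\Sigma\le\alpha\le1/\Sigma+c_2 .\tag{8}$$

*Gates.* Since $\beta<2$, Equation 5 gives $t_0=\beta+o(1)$. It also gives $t_j=\alpha\mu_j'+o(1)$, where $\mu_j'$ is the multiplier of gate $j$.

Suppose that the earlier variables are within $o(1)$ of their values in the network. Then $a_j(t)\le1/20+o(1)$, whereas $\alpha\ge1/11-o(1)$. This rules out $a_j(t)-t_j>\eta^4$, which would force $\mu_j'=1$. If $a_j(t)-t_j<-\eta^4$, then $\mu_j'=0$ and $t_j=o(1)$. Otherwise $t_j=a_j(t)+o(1)$ and $t_j\ge-o(1)$. In both cases, $t_j=(a_j(t))_++o(1)$.

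Errors grow by a factor of at most $2^{\operatorname{poly}(S)}$ through the network. Hence $d_i(t)=F_i(\xi)-\xi_i+o(1)$.

*Fixed point.* Suppose that $d_i(t)>\eta$. Then Equation 7 forces $\omega_i=h_i$. By Equation 8, $\xi_1\ge1.4-o(1)$ if $i=1$, and $\xi_2=2+o(1)$ if $i=2$. Since $F_i\le1$, this makes $d_i(t)$ negative, a contradiction.

Suppose that $d_i(t)<-\eta$. Then $\alpha\omega_i\le c_i$, because otherwise Equation 7 would force $\omega_i=0$. By Equation 8, $\xi_1\le-0.5+o(1)$ if $i=1$, and $\xi_2\le150\cdot11c_2^2-1+o(1)=-0.34+o(1)$ if $i=2$. Since $F_i\ge0$, this makes $d_i(t)$ positive, again a contradiction.

Therefore $F(\xi)-\xi=o(1)$. The point $\xi$ can be read off $u_{-1}$ and $u_0$ to the same accuracy, which suffices for large $\kappa$. ∎

## 6 Conclusion

With one learner, an equilibrium of the prediction game with a linear data transformation can be obtained from ordinary regularized learning by tuning two scalar weights. Neither monotonicity nor equal curvature is needed. For logistic losses, polylogarithmically many learning problems suffice, and they can all be solved within one MapReduce round. The nodes should average the gradients that these problems produce and leave the choice of equilibrium to the reduce step. Adding a second learner, or requiring exponential accuracy for hinge losses, makes the problem PPAD-hard.

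The methods return one equilibrium and do not tell the players how to coordinate when there are several. They rely on the isotropic regularizers and do not handle binding constraints on the actions. We have not optimized the polynomial dependence on $K$ or evaluated the methods empirically.
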